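# HOLES IN THE CLOSURE OF THE EFFICIENT FRONTIER FOR QUASICONCAVE MAXIMIZATION PROBLEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** The efficient frontier of $n\ge3$ continuous, semistrictly quasiconcave objectives on a compact, convex subset of a Euclidean space is known to be contractible. We show that its closure is contractible if $n=3$, and that this fails for every $n\ge4$, even for linear objectives. More precisely, finitely generated abelian groups $G_1,G_2,\dots$ are the Čech cohomology groups of such a closure if and only if $G_1$ is free and $G_q=0$ for $q\ge n-2$. With five linear objectives, every finitely presented group occurs as the fundamental group. In the decision space, three linear objectives suffice to give the closure of the efficient set the Čech cohomology and the weak homotopy type of any nonempty, compact, connected subset of a Euclidean space.

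**KEY WORDS.** Multi-objective maximization, semistrict quasiconcavity, closure of the efficient frontier, contractibility, Čech cohomology.

## 1. Introduction

We study the problem

$$\max_{x\in S}F(x)=(f_1(x),\dots,f_n(x)),\tag{1}$$

where $S$ is a nonempty, compact, convex subset of a Euclidean space and the $f_i$ are continuous and semistrictly quasiconcave. Let $E$ be the set of efficient solutions and $F(E)$ the efficient frontier.

For $n=2$, the frontier is a compact arc or a point (Refs. 1, 3). For $n=3$, Choo, Schaible and Chew proved that its closure is connected (Ref. 2). Daniilidis, Hadjisavvas and Schaible then proved that $F(E)$ and $E$ themselves are connected (Ref. 3), and Benoist extended this to all $n$ (Ref. 4).

The frontier is in fact contractible. This is due to Peleg in the convex case (Ref. 5; see also Ref. 6). Under the present assumptions it is due to Benoist and Popovici for $n=3$ (Ref. 7) and to Benoist for all $n$ (Ref. 8).

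These results say nothing about the closure of $F(E)$ beyond its connectedness, and we know of no earlier study of its homotopy or cohomology groups. Yet the closure is what approximations see. If finite samples approximate $F(E)$ in the Hausdorff distance, their compact limit is the closure. This matters when topology is inferred from samples, as in Ref. 10. For concave objectives, the closure is also the set of limits of outcomes that maximize weighted sums with positive weights (Ref. 9).

In this paper we determine how far the theorem of Ref. 2 can be improved. The closure of $F(E)$ is contractible for $n=3$, and for $n\ge3$ it has no cohomology in degrees $q\ge n-2$. Our main result is a construction showing that these statements are sharp. With linear objectives, we can prescribe arbitrary finitely generated groups in degrees $1,\dots,n-3$, provided that the first is free. Thus a hole can appear with four objectives, and torsion with five.

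Two variants follow. If the number of objectives is unrestricted, every finite connected complex occurs, up to homotopy, for a second-order cone program. In the decision space, arbitrary holes occur in the closure of $E$ already for $n=3$.

The underlying mechanism is classical. An efficient set in $R^3$ need not be closed (Ref. 9), and a closed convex function such as $x^2/v$ can be discontinuous at a boundary point of its domain (Ref. 11, Section 10). What is new here is control of the whole set of inefficient limit points, together with the matching restrictions.

## 2. Notation and Relevant Results

Throughout, $n\ge3$. For vectors, $y\le z$ and $y<z$ mean that the inequality holds in every coordinate. We write $e_i$ for the unit vectors, $\mathbf 1=(1,\dots,1)$, $t^+=\max\{t,0\}$, and $\|\cdot\|$ for the maximum norm. A path is *nondecreasing* if all its coordinates are.

Semistrict quasiconcavity of $f$ means that $f>\min\{f(x),f(x')\}$ on the open segment $(x,x')$ whenever $f(x)\ne f(x')$. For continuous $f$ it implies quasiconcavity. We set

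$$Y=F(S)-R^n_+,\qquad M=F(E),\qquad X=\operatorname{cl}M .$$

The set $Y$ is closed, $M$ is the set of its maximal points, and every point of $Y$ lies below a point of $M$. A point $y$ is interior to $Y$ exactly when $y<z$ for some $z\in Y$. Hence $X\subset\partial Y$. The function $y\mapsto\max\{t:y+t\mathbf 1\in Y\}$ is finite and Lipschitz, and its zero set is $\partial Y$. Therefore the projection $\pi:R^n\to R^n/R\mathbf 1\cong R^{n-1}$ maps $\partial Y$ homeomorphically onto $R^{n-1}$.

We use two known theorems.

**Theorem 2.1** *The frontier $M$ of problem (1) is connected (Ref. 4) and contractible (Ref. 7 for $n=3$, Ref. 8 in general).*

**Theorem 2.2** (Ref. 12, Theorem 3.1‴) *A lower semicontinuous multifunction from a metric space into the nonempty intervals of $R$, closed or not, has a continuous selection.*

The symbol $\check H^q$ denotes Čech cohomology with integer coefficients. We need three standard facts about compact subsets of Euclidean spaces (Ref. 13, Chapter 6).

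- The group $\check H^1$ is torsion-free.
- The cohomology of a decreasing intersection is the direct limit of the cohomologies.
- If $Z\subset R^m$, $m\ge2$, has connected complement, then $\check H^q(Z)=0$ for $q\ge m-1$ (Alexander duality).

We call a compact set $L\subset Z$ a *core* of $Z$ if the inclusion is a weak homotopy equivalence and induces isomorphisms on all groups $\check H^q$.

**Lemma 2.1** *Let $y,z\in Y$ and $\varepsilon>0$. There exists $w\in Y$ such that $w>y-\varepsilon\mathbf 1$ and $w_i\ge\min\{y_i,z_i\}$ for all $i$, with strict inequality whenever $y_i\ne z_i$.*

**Proof.** Choose $x,x'\in S$ with $F(x)\ge y$ and $F(x')\ge z$, and take $w=F((1-s)x+sx')$ for small $s>0$. Only the strict inequality needs comment. If $f_i(x)\ne f_i(x')$, it follows from semistrict quasiconcavity. Otherwise $w_i\ge f_i(x)\ge\max\{y_i,z_i\}$. ■

For $y\in Y$, let $I(y)$ be the set of indices $i$ such that $y+\varepsilon e_i\in Y$ for some $\varepsilon>0$. Thus $y\in M$ if and only if $I(y)=\varnothing$.

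**Lemma 2.2** *Let $y\in Y$.*

*(a) There exists $z\in M$ such that $z\ge y$ and $z_i>y_i$ for all $i\in I(y)$.*

*(b) If $y\in\partial Y$ and $i\in I(y)$, then no $z\in Y$ satisfies $z_j>y_j$ for all $j\ne i$.*

*(c) If $y\in X$, then $I(y)$ has at most $n-2$ elements.*

**Proof.** (a) Combine the points $y+\varepsilon e_i$, $i\in I(y)$, one at a time by Lemma 2.1. Then pass to a point of $M$ above the result.

(b) Otherwise Lemma 2.1, applied to $y+\varepsilon e_i$ and $z$, gives $w\in Y$ with $w>y$.

(c) Suppose, say, that $2,\dots,n\in I(y)$, and take $z$ from (a). A point $y'\in M$ close to $y$ satisfies $y'_i<z_i$ for $i\ge2$. Since $y'$ is maximal, $y'_1>z_1$. Lemma 2.1, applied to $z$ and $y'$ with small $\varepsilon$, gives $w\in Y$ with $w>y$. This contradicts $y\in\partial Y$. ■

## 3. Restrictions on the Closure

We first show that an inefficient point of $X$ can be improved continuously without leaving $X$.

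**Lemma 3.1** *Every $p\in X$ is joined to a point of $M$ by a nondecreasing path in $X$. In particular, $X$ is pathwise connected.*

**Proof.** For $u\in X$, set $X_u=\{y\in X:y\ge u\}$. For $\varepsilon>0$, the set $\{y\in M:y\ge u-\varepsilon\mathbf 1\}$ is the frontier of $F$ on the compact convex set $\{x\in S:F(x)\ge u-\varepsilon\mathbf 1\}$, so it is connected. The closures of these sets decrease to $X_u$ as $\varepsilon\downarrow0$. Hence $X_u$ is connected.

Let $\sigma(y)=\sum_i y_i$. Consider the nondecreasing paths $c:[0,\ell]\to X$, $\ell\ge0$, with $c(0)=p$ and $\sigma(c(t))=\sigma(p)+t$. They are $1$-Lipschitz, so by the Arzelà–Ascoli theorem one of them has maximal $\ell$. Let $u$ be its endpoint, and suppose that $u\notin M$.

Take $z\in M$ from Lemma 2.2(a) for $u$, and let $\delta=\min_{i\in I(u)}(z_i-u_i)>0$. Every $v\in X_u$ agrees with $u$ outside $I(u)$. If moreover $\sigma(v)\le\sigma(u)+\delta$, then $z\in X_v$. By connectedness, $\sigma(X_v)$ then contains $[\sigma(v),\sigma(u)+\delta]$.

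Consequently, for each $N$ there is a chain $u=v^0\le\dots\le v^N$ in $X$ with $\sigma(v^j)=\sigma(u)+j\delta/N$. A subsequence of the polygonal interpolations converges to a nondecreasing path in $X$. It extends $c$ by $\delta$, a contradiction. The last assertion follows from Theorem 2.1. ■

**Theorem 3.1** *If $n=3$, then $X$ is contractible.*

**Proof.** Let $N_i=\{y\in\partial Y:i\in I(y)\}$. We construct a map $r_1:X\to X$, homotopic to the identity, which sends $M\cup(X\cap N_1)$ into $M$ and fixes all other points. With $r_2$ and $r_3$ defined symmetrically, $r_3r_2r_1$ maps $X$ into $M$. The result then follows from Theorem 2.1.

We use $d=y_2-y_3$ and $\lambda=y_1-y_2$ as global coordinates on $\partial Y$, and write $y=y(d,\lambda)$. Define

$$s(d)=\max_{x\in S}\min\{f_2(x),f_3(x)+d\},$$

$$a(d)=\max\{f_1(x):x\in S,\ f_2(x)\ge s(d),\ f_3(x)\ge s(d)-d\}-s(d).$$

The function $s$ is continuous, and $a$ is upper semicontinuous and locally bounded. For $\lambda\le a(d)$ we have
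$$y(d,\lambda)=(s(d)+\lambda,\ s(d),\ s(d)-d).$$
For $\lambda>a(d)$ we have $y_2<s(d)$ and $y_3<s(d)-d$. By Lemma 2.2(b), it follows that

$$N_1=\{y(d,\lambda):\lambda<a(d)\}.$$

For $j=2,3$ and $t\le\max_S f_j$, let $m_j(t)=\max\{z_1:z\in Y,\ z_j\ge t\}$. This function is nonincreasing. It is left-continuous by compactness and right-continuous by Lemma 2.1. Hence

$$A=\{y\in\partial Y:\ y_1=m_2(y_2)\ \text{ or }\ y_1=m_3(y_3)\}$$

is closed. Clearly $A\cap N_1=\varnothing$. If $y\in N_2$ and $y_1<m_3(y_3)$, apply Lemma 2.1 to $y+\varepsilon e_2$ and a point attaining $m_3(y_3)$. This gives $y\in N_1$. The same argument applies to $N_3$, so

$$(N_2\cup N_3)\setminus N_1\subset A.\tag{2}$$

Let $b(d)=\min\{\lambda:y(d,\lambda)\in A\}$. The minimum exists, because $A$ is closed, misses $N_1$, and contains $(\max_S f_1,t,t-d)$ for all sufficiently negative $t$. The function $b$ is lower semicontinuous, and $b\ge a$. By (2),

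$$y(d,\lambda)\in M\qquad\text{for } a(d)\le\lambda<b(d).\tag{3}$$

The multifunction $d\mapsto\{a(d)\}\cup[a(d),b(d))$ is lower semicontinuous, since its value meets an interval $(\alpha,\beta)$ exactly when $a(d)<\beta$ and $b(d)>\alpha$. Let $c$ be a continuous selection, and set

$$H_\theta(y(d,\lambda))=y\big(d,\ \lambda+\theta\,(c(d)-\lambda)^+\big),\qquad 0\le\theta\le1 .$$

Let $y=y(d,\lambda)\in X$. There are three cases.

- If $\lambda\ge c(d)$, the point is fixed. By (2), this covers all of $X\setminus(M\cup N_1)$.
- If $a(d)\le\lambda<c(d)$, then $c(d)<b(d)$, and the whole trajectory lies in $M$ by (3).
- If $\lambda<a(d)$, then $I(y)=\{1\}$ by Lemma 2.2(c). The points of $Y$ above $y$ therefore form the segment from $y$ to $y(d,a(d))$. By Lemma 3.1, this segment lies in $X$ and ends in $M$. The rest of the trajectory, if any, lies in $M$ by (3).

Thus $H$ is a homotopy in $X$, and $r_1=H_1$ has the required properties. ■

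For general $n$, the following weaker statement remains true.

**Theorem 3.2** *We have $\check H^q(X)=0$ for all $q\ge n-2$.*

**Proof.** By Alexander duality in $\partial Y\cong R^{n-1}$, it suffices to show that every component $U$ of $\partial Y\setminus X$ is unbounded.

The set $U$ is open in $\partial Y$. It is covered by the countably many closed sets $\{y\in\partial Y:y+e_i/m\in Y\}$, where $1\le i\le n$ and $m=1,2,\dots$. By Baire's theorem, there are a nonempty open set $V\subset U$ and an index $i$ such that $i\in I(y)$ for all $y\in V$.

Let $s\ge0$. By Lemma 2.2(b), $V-se_i\subset\partial Y$. This set misses $M$. It is also open in $\partial Y$, because its projection is a translate of $\pi(V)$. Hence it misses $X$. Consequently $U$ contains the ray $\{y-se_i:s\ge0\}$ for each $y\in V$. ■

## 4. The Main Result

Define

$$\Sigma_n=\{z\in R^n:\ z\le0\text{ and at least two coordinates of }z\text{ vanish}\}.$$

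We call a nonempty compact set $L\subset\Sigma_n$ *ascending* if each of its points is joined to $0$ by a nondecreasing path in $L$. These conditions mirror Lemmas 2.2(c) and 3.1.

The proof has two steps. We first make any ascending set a core of the closure of a frontier. We then construct ascending polyhedra with the required groups.

A *descent curve* is a map $\gamma:R\to R^m$ whose components are concave, vanish on $(-\infty,0]$, and are strictly decreasing on $[0,\infty)$.

**Lemma 4.1** *(a) A polygonal line with vertices $0=p^0>p^1>\dots>p^N$, $N\ge1$, equals $\gamma([0,1])$ for a piecewise affine descent curve $\gamma$ that traverses each edge at constant velocity.*

*(b) The image of a nondecreasing path ending at $0$ is a Hausdorff limit of such lines.*

**Proof.** (a) Traverse the $l$-th edge in a time proportional to $\kappa^l$, with total time $1$, and continue affinely beyond $1$. For small $\kappa>0$, the successive slopes of every component decrease.

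(b) Inscribe a fine polygonal line with vertices $0=p^0\ge\dots\ge p^N$, and replace $p^l$ by $p^l-l\eta\mathbf 1$ with small $\eta>0$. ■

The next lemma contains the construction.

**Lemma 4.2** *Let $L\subset\Sigma_n$ be ascending. There exists a compact convex set $S\subset R^n$ such that, for the objectives $f_i(y)=y_i$,*

$$X=M\cup L,\qquad M\cap L=\{0\},$$

*and $L$ is a core of $X$.*

**Proof.** *Step 1: the feasible set.* Choose a sequence $z^k\in L$, $k\ge1$, every tail of which is dense in $L$. Choose $i_k\ne j_k$ such that these two coordinates of $z^k$ vanish. They also vanish along a nondecreasing path in $L$ from $z^k$ to $0$.

By Lemma 4.1, there is a map $\gamma^k:R\to R^n$ whose components $i_k,j_k$ are zero, whose other components form a descent curve, and for which $\gamma^k([0,1])$ is within Hausdorff distance $1/k$ of that path. Then

$$L=\bigcap_{m\ge1}\operatorname{cl}\bigcup_{k\ge m}\gamma^k([0,1]).\tag{4}$$

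Let $c_k=2^{-k}$, $r_k=c_k/4$ and $T_k=(c_k-r_k,c_k+r_k)$. These intervals have disjoint closures. The function $\beta_k(t)=1-(t-c_k)^2/r_k^2$ is positive exactly on $T_k$, and its maximum is $1$. Writing $i=i_k$ and $j=j_k$, define

$$\tau_k(y)=1+\frac{y_i+y_j+2c_ky_i-c_k^2}{r_k^2}=\beta_k(y_i)+\frac{y_i+y_j+y_i^2}{r_k^2}.$$

The first expression shows that $\tau_k$ is affine and nondecreasing. Let $Z$ be the set of all $y\le\mathbf 1$ such that

$$y_i+y_l+(y_i^+)^2\le\gamma^k_l(\tau_k(y))\qquad\text{for all } i\ne l\text{ and all }k.\tag{5}$$

The set $Z$ is closed and convex.

*Step 2: the maximal points of $Z$.* Since $\gamma^k\le0$, the inequalities (5) imply

$$y_i+y_l+(y_i^+)^2\le0\qquad\text{for all }i\ne l.\tag{6}$$

Suppose that (6) holds. Then at most one coordinate of $y$ is positive. Moreover, $\tau_k(y)>0$ is possible only if $y_{i_k}\in T_k$. Indeed, $\tau_k(y)\le\beta_k(y_{i_k})$ if $y_{i_k}\ge0$, and $\tau_k(y)\le1-c_k^2/r_k^2<0$ otherwise. For every $k$ with $\tau_k(y)\le0$, (5) reduces to (6).

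It follows that $0$ is a maximal point of $Z$, and that every other maximal point has exactly one positive coordinate.

Fix $i$ and $t\in(0,1]$, and consider the slice $y_i=t$ of $Z$. Let $a^i(t)$ have $i$-th coordinate $t$ and all other coordinates $-t-t^2$. Write $y=a^i(t)+u$ with $u_i=0$. Then (6) is equivalent to $u\le0$.

If there is no $k$ with $i_k=i$ and $t\in T_k$, the only maximal point of the slice is therefore $a^i(t)$. In this case set $b_i(t)=0$ and $p_i(t,0)=a^i(t)$.

If there is such a $k$, it is unique. The inequalities (5) for this $k$ with first index $i$ read

$$u_{j_k}\le0,\qquad u_l\le\gamma^k_l\big(\beta_k(t)+u_{j_k}/r_k^2\big)\quad(l\ne i,j_k).$$

They imply all the others, because $\gamma^k_i=0$ and $y_{i'}+y_l\le u_l$ for $i',l\ne i$. Set $b_i(t)=\beta_k(t)$. By the definition of a descent curve, the maximal points of the slice are exactly

$$p_i(t,\tau)=a^i(t)+r_k^2\big(\tau-\beta_k(t)\big)e_{j_k}+\gamma^k(\tau),\qquad0\le\tau\le b_i(t).\tag{7}$$

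In both cases, some inequality (5) with first index $i$ is an equality at $p_i(t,\tau)$. Its left side is nondecreasing in $y$ and strictly increasing in $y_i$, while its right side is nonincreasing in $y$. Hence any point of $Z$ above $p_i(t,\tau)$ lies in the same slice.

The maximal points of $Z$ are thus $0$ and the points $p_i(t,\tau)$. They form a bounded set. For large $\Lambda$, this set is the frontier $M$ of the compact convex set
$$S=\{y\in Z:y\ge-\Lambda\mathbf 1\}.$$

*Step 3: the closure.* The functions $b_i$ are continuous on $(0,1]$. The maps $p_i$ identify $M\setminus\{0\}$ homeomorphically with the disjoint union of the $n$ sets
$$\{(t,\tau):0<t\le1,\ 0\le\tau\le b_i(t)\}.$$
Here $t$ is the value of the function $t(y)=\max_l y_l$. The part of $M$ where $t\ge\delta$ is compact for every $\delta>0$. Furthermore,

$$\|p_i(t,0)\|\le3t,\qquad \|p_i(t,\tau)-\gamma^k(\tau)\|\le3t\quad\text{in case (7)}.\tag{8}$$

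At $t=c_k$, the parameter $\tau$ in (7) ranges over all of $[0,1]$. By (4) and (8), the limit points of $M$ with $t=0$ are precisely the points of $L$. Hence $X=M\cup L$ and $M\cap L=\{0\}$.

*Step 4: $L$ is a core.* Let $\delta\in[0,1)$ lie outside all $T_k$. Deform the part of $M$ where $t>\delta$ by first shrinking $\tau$ linearly to $0$ and then shrinking $t$ linearly to $\delta$. Keep all other points fixed.

If $\delta>0$, then $b_i(\delta)=0$ for all $i$. We obtain a strong deformation retraction of $X$ onto $\{y\in X:t(y)\le\delta\}$. These compact sets decrease to $L$ as $\delta\downarrow0$. Hence $\check H^q(X)\to\check H^q(L)$ is an isomorphism for every $q$.

If $\delta=0$, we obtain a contraction of $M$ that fixes $0$. It is continuous at $0$ because, by (8) and the monotonicity of $\gamma^k$, the trajectory of $y$ stays within distance $7\|y\|$ of $0$.

The set $U=\{y\in X:\|y\|>3t(y)\}$ is open in $X$ and contains $L\setminus\{0\}$. By (8), $t(U)\subset\{0\}\cup\bigcup_kT_k$, and $\{0\}$ is a component of the latter set. So a path in $U$ that starts in $L\setminus\{0\}$ remains there.

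Now let $\varphi$ be a continuous map from a closed ball of any dimension into $X$. The ball is locally pathwise connected, so $\varphi^{-1}(L\setminus\{0\})$ is open. Thus $\varphi^{-1}(M)$ and $\varphi^{-1}(L)$ are closed sets that cover the ball and meet in $\varphi^{-1}(0)$. Apply the contraction of $M$ on the first set and leave $\varphi$ unchanged on the second. This deforms $\varphi$ into $L$, relative to $\varphi^{-1}(L)$. Hence $L\subset X$ is a weak homotopy equivalence. ■

For $n\ge4$, let

$$B_n=\{z\in R^n:\ z\le0\text{ and at most one of }z_1,z_2,z_3\text{ is nonzero}\}\subset\Sigma_n .$$

A *model* is an ascending polyhedron in $B_n$ whose intersection with the axis $Re_4$ is connected.

**Lemma 4.3** *Every finitely presented group is the fundamental group of a two-dimensional model in $B_5$. For $\mathbb Z/p$, $p\ge2$, the model can be chosen with $H^1=0$ and $H^2\cong\mathbb Z/p$.*

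**Proof.** We first find a presentation with generators $x_1,\dots,x_m$ and relations

$$W_{2l-1}=W_{2l},\qquad l=1,\dots,s,$$

where each $W_j$ is a possibly empty product of generators with strictly increasing indices, and each generator occurs in some $W_j$.

To obtain it, start from a finite presentation with at least one generator. Add a generator $\bar x$ and a relator $x\bar x$ for each generator $x$, so that all relators can be written without inverses. Number the letter occurrences in the list of relators consecutively, and give each occurrence its own generator. Finally, equate generators that came from the same letter.

Let $W_0$ be the empty word. Identify $(u,v)$ with $(0,0,0,-u,-v)$, and let $\Gamma$ be the union of the integer grid lines in $[0,2s]\times[0,m]$. This graph is ascending.

For a rectangle $Q$ with sides in $\Gamma$ and a color $c\in\{1,2,3\}$, consider the polyhedral disc

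$$D(Q,c)=\{-\rho e_c-(u+\rho)e_4-(v+\rho)e_5:\ (u,v)\in Q,\ \rho=\operatorname{dist}((u,v),\partial Q)\}.$$

It lies in $B_5$ and meets $\Gamma$ exactly in its boundary $\partial Q$. Moving $(u,v)$ straight to a nearest side of $Q$ gives a nondecreasing path in the disc that ends in $\Gamma$. Two discs meet only in $\Gamma$ if their colors differ or their rectangles have disjoint interiors.

We attach the following discs to $\Gamma$.

- For each $i$, list the indices $j\in\{0,\dots,2s\}$ for which $x_i$ occurs in $W_j$. For consecutive indices $j<j'$ of this list, use $[j,j']\times[i-1,i]$ with color $1$.
- Do the same, with color $2$, for the indices $j$ for which $x_i$ does not occur in $W_j$.
- For each $l$, use $[2l-1,2l]\times[0,m]$ with color $3$.

Rectangles of the same color have disjoint interiors. The result is a model $L$, which is a cell complex with $1$-skeleton $\Gamma$.

Take as a spanning tree all horizontal lines together with the line $u=0$. The edges $g_{ij}=\{j\}\times[i-1,i]$ then generate $\pi_1(L)$, with $g_{i0}=1$. The discs of color $1$ identify all $g_{ij}$ for which $x_i$ occurs in $W_j$; call this element $x_i$. The discs of color $2$ make the other $g_{ij}$ trivial. The discs of color $3$ then impose $W_{2l-1}=W_{2l}$. So $\pi_1(L)$ is the given group.

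There are $2sm$ edges outside the tree and $(2s-1)m+s$ discs, so the Euler characteristic is $1-m+s$. For $\mathbb Z/p$, use the relations $x_1\cdots x_p=1$ and $x_i=x_{i+1}$ for $i<p$. Then $m=s$ and $H_1(L)\cong\mathbb Z/p$. Hence the free abelian group $H_2(L)$ has rank zero. The universal coefficient theorem gives the asserted cohomology. ■

**Lemma 4.4** *Let $n\ge4$, and let $G_1,\dots,G_{n-3}$ be finitely generated abelian groups with $G_1$ free. Some model in $B_n$ has these cohomology groups in degrees $1,\dots,n-3$ and none in higher degrees.*

**Proof.** The boundary of the square $\{0\}^2\times[-1,0]^2$ is a model in $B_4$. It gives $\mathbb Z$ in degree $1$. Lemma 4.3 gives $\mathbb Z/p$ in degree $2$, in $B_5$.

Let $L$ be a model in $B_m$. Then $L\times\{0\}$ is a model in $B_{m+1}$. For large $\Lambda$, the contractible set $C=B_m\cap[-\Lambda,0]^m$ contains $L$, and

$$(C\times\{-1,0\})\cup(L\times[-1,0])$$

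is a model in $B_{m+1}$ that is homotopy equivalent to the suspension of $L$. Hence $B_n$ contains models whose only reduced cohomology is $\mathbb Z$ in a given degree $1\le q\le n-3$, or $\mathbb Z/p$ in a given degree $2\le q\le n-3$.

Take one such model for each cyclic summand of each $G_q$. Translate them by positive multiples of $-e_4$ so that they are disjoint. Add a segment of the axis $Re_4$ that starts at $0$ and contains all their points on that axis. The union is a model. Collapsing the segment shows that it is homotopy equivalent to the wedge of the pieces. If all the groups vanish, take $L=\{0\}$. ■

We can now prove the main result.

**Theorem 4.1** *Let $n\ge3$.*

*(a) Let $G_1,G_2,\dots$ be finitely generated abelian groups. There exists a problem (1) with $n$ objectives such that $\check H^q(\operatorname{cl}F(E))\cong G_q$ for all $q\ge1$ if and only if $G_1$ is free and $G_q=0$ for all $q\ge n-2$.*

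*(b) If $n\ge4$, then $\operatorname{cl}F(E)$ can have a circle as a core. If $n\ge5$, its fundamental group can be any finitely presented group.*

*All these examples can be chosen with $S\subset R^n$ and $f_i(x)=x_i$.*

**Proof.** Necessity in (a) follows from Theorem 3.2 and the fact that $\check H^1$ is torsion-free. For $n=3$, sufficiency is shown by a one-point set $S$. The remaining assertions follow by applying Lemma 4.2 to the boundary of a square and to the models of Lemmas 4.3 and 4.4, adding zero coordinates where needed. ■

## 5. Two Variants of the Construction

The feasible set in Lemma 4.2 is defined by infinitely many constraints. These can be avoided at the cost of more objectives.

**Theorem 5.1** *Let $K$ be a finite connected simplicial complex. There exists a problem (1) with linear objectives, whose number depends on $K$, such that $S$ is defined by finitely many linear and second-order cone constraints and $\operatorname{cl}F(E)$ deformation retracts onto a copy of $K$.*

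**Proof.** We may assume that $K$ is not a point. Number its vertices $0,\dots,N$ so that each vertex $j\ge1$ is adjacent to an earlier one. Place vertex $j$ at $p^j=-(j,j^2,\dots,j^N)\in R^N$. These points are affinely independent, and $0=p^0>\dots>p^N$.

Let $\sigma$ be a maximal simplex, with vertices $b^0>\dots>b^d$. Then $d\ge1$, and there is a strictly decreasing edge path from $0$ whose last edge is $[b^0,b^1]$. Let $\gamma$ be its descent curve from Lemma 4.1(a). The map $s\mapsto\gamma(2s-1)$ traverses the last edge on an interval $[1-\theta,1]$. Set $\eta(s)=(s-1+\theta)^+/\theta$.

Introduce variables $u_{\sigma,1},\dots,u_{\sigma,d}$, write $s_l=u_{\sigma,l}+\dots+u_{\sigma,d}$, and define

$$G^\sigma(u)=\gamma(2s_1-1)+\sum_{l=2}^d\eta(s_l)(b^l-b^{l-1}).$$

The components of $G^\sigma$ are concave, nonincreasing and piecewise affine.

Let $P$ be the simplex on which all the variables, for all $\sigma$, are nonnegative with sum at most $1$. Let $u\in P$. If $s_1\le1-\theta$, then $G^\sigma(u)$ lies on the edge path. If $s_1\ge1-\theta$, then

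$$G^\sigma(u)=b^0+\sum_{l=1}^d\eta(s_l)(b^l-b^{l-1}),\qquad 1\ge\eta(s_1)\ge\dots\ge\eta(s_d)\ge0,$$

and these points fill exactly $\sigma$. Since $G^\sigma(u)\ne0$ requires $s_1>1/2$, at most one of the maps $G^\sigma$ is nonzero at $u$. Hence $G=\sum_\sigma G^\sigma$ satisfies $G(P)=K$ and $G(0)=0$.

Index the coordinates of $u$ by $j$, and let

$$S=\{(x,v,u,z):\ u\in P,\ \ 0\le v\le1,\ \ x\ge0,\ \ x_j^2\le vu_j\text{ for all }j,\ \ p^N\le z\le G(u)\}.$$

This compact convex set has the stated form. The objectives are the coordinates of $x$ and $z$, together with $v$ and $-v-\sum_jx_j$.

Two outcomes are comparable only if they have the same $(x,v)$. For $v>0$, the unique best $z$ is $G(u)$ with $u_j=x_j^2/v$. For $v=0$, we have $x=0$, and the unique best $z$ is $0$. Omitting the last objective, which is determined by the others, we obtain

$$X=\{((\sqrt{vu_j})_j,\ v,\ G(u)):\ u\in P,\ 0\le v\le1\}.$$

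The maps $(x,v,z)\mapsto(sx,s^2v,z)$, with $s$ going from $1$ to $0$, form a deformation retraction of $X$ onto $\{(0,0)\}\times K$. ■

We finally turn to the decision space. For two objectives, $E$ is closed (Ref. 3). For three objectives, Ref. 3 implies that $\operatorname{cl}E$ is compact and connected. In contrast with Theorem 3.1, its cohomology and weak homotopy type are subject to no further restriction.

**Theorem 5.2** *Let $C\subset R^d$ be nonempty, compact and connected. There exist a compact convex set $S\subset R^{3+d}$ and three linear objectives such that $E$ is contractible, while a copy of $C$ is a core of $\operatorname{cl}E$.*

**Proof.** Assume that $0\in C$. Carry out the construction of Lemma 4.2 with $n=3$, $i_k=1$, $j_k=2$ and $\gamma^k(\tau)=-(\tau^+)^2e_3$. Then (4) holds with $L=[-e_3,0]$. Let $S_0$ be the part of the resulting feasible set where $y_1\ge0$. Its frontier $M_0$ consists of $0$ and the points $p_1(t,\tau)$. The concave function
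$$\rho(y)=-y_1-y_3-y_1^2$$
satisfies $\rho(0)=0$ and $\rho(p_1(t,\tau))=\tau^2$.

Since $C$ is compact and connected, it is a Hausdorff limit of polygonal lines starting at $0$. We can therefore choose smooth maps $\chi_k:R\to R^d$ that vanish for $\tau\le1-2^{-k}$, are constant for $\tau\ge1$, and satisfy $\chi_k([0,1])\to C$ in the Hausdorff distance. Let $\Lambda_0>0$ bound all $\|\chi_k\|$. Choose $\Lambda_k\ge4\Lambda_0$ so large that $\Lambda_k(\tau^+)^2\pm\chi_{k,l}(\tau)$ is convex for each component $l$. Define

$$S=\{(y,x)\in S_0\times R^d:\ \|x-\chi_k(\tau_k(y))\|+\Lambda_k(\tau_k(y)^+)^2\le\Lambda_k\rho(y)\ \text{ for all }k\}.$$

This set is compact and convex. Let $F(y,x)=y$.

Suppose that $y=p_1(t,\tau)$ with $t\in T_k$. Then $\tau_k(y)=\tau$, and the $k$-th constraint forces $x=\chi_k(\tau)$. For $k'\ne k$, the constraint reads $\|x\|\le\Lambda_{k'}\tau^2$. It holds because $\chi_k(\tau)=0$ for $\tau\le1/2$. At all other points of $M_0$, the constraints say exactly that $x=0$.

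Thus precisely one point of $S$ lies over each point of $M_0$. Since $M_0\subset F(S)\subset S_0$, we have $E=F^{-1}(M_0)$. By compactness of $S$, the bijection $F:E\to M_0$ is a closed map, hence a homeomorphism. So the deformations in Step 4 of Lemma 4.2 lift to $E$. In particular, $E$ is contractible.

By (8) and the choice of $\chi_k$,

$$\operatorname{cl}E=E\cup L^*,\qquad L^*=([-e_3,0]\times\{0\})\cup(\{-e_3\}\times C),\qquad E\cap L^*=\{0\}.$$

Step 4 now applies without change, with $U=\{(y,x)\in\operatorname{cl}E:\|y\|>3t(y)\}$. Hence $L^*$ is a core of $\operatorname{cl}E$. So is its deformation retract $\{-e_3\}\times C$. ■

## 6. Conclusion

For continuous, semistrictly quasiconcave objectives on a compact convex set, the connectedness of $\operatorname{cl}F(E)$ proved in Ref. 2 improves to contractibility for three objectives, and this improvement fails for every larger number. For each $n\ge3$, Theorem 4.1 lists all possible sequences of finitely generated Čech cohomology groups, and linear objectives realize each of them. In the decision space, the closure can have arbitrary holes already in the three-objective setting of Ref. 3.

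The examples with the optimal number of objectives use infinitely many constraints. We have not determined the least number of objectives needed for a given homotopy type when $S$ is required to be semialgebraic.

## References

1. **SCHAIBLE, S.,** *Bicriteria Quasiconcave Programs*, Cahiers du Centre d'Etudes de Recherche Opérationnelle, Vol. 25, pp. 93-101, 1983.

2. **CHOO, E.U., SCHAIBLE, S., and CHEW, K.P.,** *Connectedness of the Efficient Set in Three-Criteria Quasiconcave Programming*, Cahiers du Centre d'Etudes de Recherche Opérationnelle, Vol. 27, pp. 213-220, 1985.

3. **DANIILIDIS, A., HADJISAVVAS, N., and SCHAIBLE, S.,** *Connectedness of the Efficient Set for Three-Objective Quasiconcave Maximization Problems*, Journal of Optimization Theory and Applications, Vol. 93, pp. 517-524, 1997.

4. **BENOIST, J.,** *Connectedness of the Efficient Set for Strictly Quasiconcave Sets*, Journal of Optimization Theory and Applications, Vol. 96, pp. 627-654, 1998.

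5. **PELEG, B.,** *Topological Properties of the Efficient Point Set*, Proceedings of the American Mathematical Society, Vol. 35, pp. 531-536, 1972.

6. **LUC, D.T.,** *Structure of the Efficient Point Set*, Proceedings of the American Mathematical Society, Vol. 95, pp. 433-440, 1985.

7. **BENOIST, J., and POPOVICI, N.,** *Contractibility of the Efficient Frontier of Three-Dimensional Simply-Shaded Sets*, Journal of Optimization Theory and Applications, Vol. 111, pp. 81-116, 2001.

8. **BENOIST, J.,** *Contractibility of Efficient Frontier of Simply Shaded Sets*, Journal of Global Optimization, Vol. 25, pp. 321-335, 2003.

9. **ARROW, K.J., BARANKIN, E.W., and BLACKWELL, D.,** *Admissible Points of Convex Sets*, Contributions to the Theory of Games, Vol. II, Princeton University Press, Princeton, New Jersey, pp. 87-91, 1953.

10. **HAMADA, N., and GOTO, K.,** *Data-Driven Analysis of Pareto Set Topology*, arXiv:1804.07179, 2018.

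11. **ROCKAFELLAR, R.T.,** *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.

12. **MICHAEL, E.,** *Continuous Selections I*, Annals of Mathematics, Vol. 63, pp. 361-382, 1956.

13. **SPANIER, E.H.,** *Algebraic Topology*, McGraw-Hill, New York, New York, 1966.
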